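# Polyhedral combinatorics of a resource-constrained ordering problem: a short proof for the cover facets of the process move program polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the main result of Kerivin and Sirdey on the *process move program polytope*: necessary and sufficient conditions for the *source* and *target cover inequalities* to define facets. We give a short, self-contained proof in the same setting, where the polytope is full-dimensional and the initial and final states respect the capacities. A deletion argument replaces both the enumeration of affinely independent points and the lifting step of the original proof. The target case follows from the source case by reversing time.

## 1 Introduction

In the *process move programming problem* [5], a distributed system must be taken from one feasible placement of its processes to another without overloading a processor. Each process that changes processor is either *migrated* at some point of the reconfiguration, or *interrupted* at the start and restarted at the end.

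Formally, let $U$ be the set of processors and $M$ a set of $n$ moves. A move $m$ has a weight $w_m>0$, a source $s_m\in U$ and a target $t_m\neq s_m$. We write $S(u)$ and $T(u)$ for the sets of moves with source $u$ and with target $u$, and $w(X)$ for the total weight of $X\subseteq M$. If $K_u\ge 0$ is the capacity initially free on $u$, then $C_u=K_u+w(S(u))$ is the capacity that $u$ offers to the moving processes. Feasibility of the two placements means that

$$w(S(u))\le C_u\quad\text{and}\quad w(T(u))\le C_u\qquad\text{for all } u\in U. \tag{1}$$

The second inequality is left implicit in [3], but the characterization given there needs it (see the remark ending Section 3).

A *program* is a sequence of distinct moves. These are migrated in the given order, and the omitted moves are interrupted. At any stage, processor $u$ *holds* the moves of the program that are in $T(u)$ and already performed, or in $S(u)$ and not yet performed. It is *overloaded* if they weigh more than $C_u$. A program is *admissible* if it never overloads a processor.

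Kerivin and Sirdey [3] studied the polytope of admissible programs. Besides examining inequalities inherited from the uncapacitated problem, which we do not revisit, they determined which source and target cover inequalities define facets [3, Propositions 13 and 14]. These inequalities are analogues of the knapsack cover inequalities [1, 2, 7] and are used in the branch-and-cut algorithm of [6].

The proof in [3] is the only one we know. It restricts the problem to the support of a source cover inequality and builds five families of affinely independent points. It then applies a lifting result, itself proved by stratifying the support and building further families. The target case is stated as analogous.

We show instead that the facet property only requires certain variables not to vanish identically on the face, a condition that can be checked directly in the whole polytope. Section 2 collects three elementary facts about admissible programs. Section 3 proves this criterion and derives both characterizations from it.

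Several ingredients come from earlier work. The load computations for necessity and the programs used for sufficiency are essentially those of [3]. Closure under deletion is noted in the proof of Lemma 1 of [3], and the easy half of our Lemma 2 is the idea of its Proposition 2. The last step of our Lemma 2 is the usual argument for minimal covers and circuits [1, 2, 4, 7], and time reversal is a familiar device in scheduling. No result of these papers is used in the proofs.

## 2 The process move program polytope

A program is encoded by $\delta\in\{0,1\}^{n^2}$, where $\delta_{mm}=1$ if and only if $m$ is omitted and, for $m\ne m'$, $\delta_{mm'}=1$ if and only if both moves occur and $m$ precedes $m'$. The polytope $P^M_{\rm PMP}$ is the convex hull of the vectors of the admissible programs.

This agrees with the definition in [3]. Indeed, the capacity inequality given there for a move $m$ is trivial if $m$ is interrupted, and otherwise says that $t_m$ is not overloaded just after $m$. As in [3], **we assume throughout that $P^M_{\rm PMP}$ is full-dimensional.**

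Programs are written in square brackets, within which a set stands for its elements in any order. We abbreviate $X\setminus\{m\}$ to $X-m$.

**Lemma 1**

*a) An admissible program remains admissible when a move is deleted.*

*b) Every program with at most two moves is admissible.*

*c) Let $X\subseteq T(u)$ and $Y\subseteq S(u)$, and let $q$ be a program avoiding $X\cup Y$. If $q$ overloads no processor other than $u$, then the same is true of $[X,q,Y]$.*

*Proof.* a) Deleting a move can only shrink the sets held.

b) Programs with at most one move are admissible by (1). For $m\neq m'$, full dimension gives an admissible program with $\delta_{mm'}=1$. Deleting its other moves leaves $[m,m']$.

c) Let $v\ne u$. No move of $X$ enters $v$ and no move of $Y$ leaves it. Hence $v$ holds a subset of $S(v)$ before $q$ starts and a subset of $T(v)$ after $q$ ends, and these fit by (1). In between, it holds exactly what it holds in $q$ alone. □

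## 3 Cover facets of the process move program polytope

### 3.1 Source cover inequalities

Fix $m_0\in M$ and let $u=s_{m_0}$. Take $\emptyset\ne A\subseteq T(u)$ and $B\subseteq S(u)-m_0$, put $N=A\cup B$, and suppose that

$$\lambda=w(N)+w_{m_0}-C_u>0. \tag{2}$$

(This number is denoted $\lambda_{A,B\cup\{m_0\}}$ in [3].) The *source cover inequality* is

$$\sum_{a\in A}\delta_{am_0}+\sum_{b\in B}\delta_{m_0b}\le(|N|-1)(1-\delta_{m_0m_0}). \tag{3}$$

In a program containing $m_0$, call a move *well placed* if it is in $A$ and precedes $m_0$, or is in $B$ and follows $m_0$. The left-hand side of (3) counts these moves. Just before $m_0$ is performed, $u$ holds all of them together with $m_0$, so by (2) an admissible program has at most $|N|-1$ of them. If $m_0$ is omitted, both sides of (3) are zero. Thus (3) is valid.

Call a program *tight* if it is admissible and satisfies (3) with equality. An admissible program is therefore tight if and only if it omits $m_0$ or all but one of the moves of $N$ are well placed.

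Among the variables $\delta_{mm_0}$ and $\delta_{m_0m}$ with $m\ne m_0$, call *free* those that do not appear in (3). They are

- $\delta_{xm_0}$ and $\delta_{m_0x}$ for $x\notin N\cup\{m_0\}$;
- $\delta_{bm_0}$ for $b\in B$ and $\delta_{m_0a}$ for $a\in A$, which put a move of $N$ on the *wrong side* of $m_0$.

**Lemma 2** *Inequality (3) defines a facet of $P^M_{\rm PMP}$ if and only if each free variable equals 1 in some tight program.*

*Proof.* If a free variable is zero in all tight programs, the face lies in two distinct hyperplanes and is not a facet.

Conversely, consider an arbitrary affine function vanishing on all tight programs, written as

$$f(\delta)=\gamma+\sum_{m}\gamma_m(1-\delta_{mm})+\sum_{m\ne m'}\gamma_{mm'}\delta_{mm'}.$$

It suffices to show that $f$ is a multiple of the difference between the two sides of (3).

For distinct $m,m'\in M-m_0$, the programs $[\emptyset]$, $[m]$ and $[m,m']$ are tight by Lemma 1b). They give in turn $\gamma=0$, $\gamma_m=0$ and $\gamma_{mm'}=0$. So only terms involving $m_0$ remain.

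Next, take a free variable $\delta_{mm_0}$ or $\delta_{m_0m}$ and a tight program in which it equals 1. The move $m$ is not well placed, so deleting it leaves a tight program, by Lemma 1a). Of the variables remaining in $f$, only the chosen one changes. Its coefficient is therefore zero. After renaming the other coefficients, we have

$$f(\delta)=\gamma_{m_0}(1-\delta_{m_0m_0})+\sum_{a\in A}\beta_a\delta_{am_0}+\sum_{b\in B}\beta_b\delta_{m_0b}.$$

Finally, each $e\in N$ is on the wrong side in some tight program. All of $N-e$ is then well placed, so $\beta_e=\gamma_{m_0}+\sum_{m\in N}\beta_m$. Hence the $\beta_e$ have a common value $\beta$, and $\gamma_{m_0}=-(|N|-1)\beta$, as required. □

We can now prove Proposition 13 of [3].

**Proposition 1** *Assume (1) and that $P^M_{\rm PMP}$ is full-dimensional. The source cover inequality (3) is facet-defining if and only if*

*i) $w_a\ge\lambda$ for all $a\in A$;*

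*ii) $w_b\ge\lambda$ for all $b\in B$;*

*iii) for each $a\in A$ with $B\cup\{m_0\}\subseteq T(s_a)$, either $w_{m_0}\ge\lambda$, or $w_{m_0}+w_a+w_b\le C_{s_a}$ for some $b\in B$ (equivalently, for a lightest one);*

*iv) $w_x\le\max_{e\in N}w_e-\lambda$ for all $x\in(S(u)\cup T(u))\setminus(N\cup\{m_0\})$.*

*Proof.* Both directions use the following form of (2):

$$w\big((N\cup\{m_0\})-e\big)=C_u+\lambda-w_e\qquad\text{for all } e\in N\cup\{m_0\}. \tag{4}$$

*Necessity.* In a tight program containing $m_0$, let $e$ be the move of $N$ that is not well placed. Just before $m_0$, processor $u$ holds $(N\cup\{m_0\})-e$ and a possibly empty set $R$ of other moves. By (4),

$$0\le w(R)\le w_e-\lambda .$$

By Lemma 2, every move of $N$ plays the role of $e$ in some tight program, which gives i) and ii). For $x$ as in iv), Lemma 2 provides a tight program with $x$ before $m_0$ if $x\in T(u)$, and with $x$ after $m_0$ if $x\in S(u)$. Then $x\in R$, which gives iv).

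Now let $a$ be as in iii) and suppose $w_{m_0}<\lambda$. Take a tight program with $a$ after $m_0$, so that all of $N-a$ is well placed. Some $b\in B$ precedes $a$, for otherwise $u$ would hold all of $N$ just after $a$, whereas $w(N)>C_u$ by (4). Just before $a$, processor $s_a$ then holds $m_0$, $a$ and $b$. This gives iii).

*Sufficiency.* Let $h$ be a heaviest move of $N$. The table gives, for each free variable, a program in which it equals 1.

| | Free variable | Program |
|---|---|---|
| 1 | $\delta_{xm_0}$, $x\notin N\cup\{m_0\}$ | $[A-h,\ \underline{x,m_0},\ B-h]$ |
| 2 | $\delta_{m_0x}$, $x\notin N\cup\{m_0\}$ | $[A-h,\ \underline{m_0,x},\ B-h]$ |
| 3 | $\delta_{bm_0}$, $b\in B$ | $[A-a,\ \underline{b,a},\ m_0,\ B-b]$ |
| 4 | $\delta_{m_0a}$, $a\in A$, if $w_{m_0}\ge\lambda$ | $[A-a,\ \underline{m_0,a},\ B]$ |
| 5 | $\delta_{m_0a}$, $a\in A$, if $w_{m_0}<\lambda$ | $[A-a,\ \underline{m_0,b,a},\ B-b]$ |

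In row 3, $a$ is any move of $A$. In row 5, $B$ is nonempty because $w(N)>C_u\ge w(A)$ by (4) and (1). There we take the move $b$ given by iii) if $B\cup\{m_0\}\subseteq T(s_a)$, and otherwise any $b\in B$ with $\{m_0,b\}\not\subseteq T(s_a)$.

In every row, exactly one move of $N$ is not well placed. By Lemma 2, it only remains to check that no processor is overloaded.

Consider first $u$. In rows 1 and 2, the moves it ever holds have total weight $C_u+\lambda-w_h$, plus $w_x$ if $x\in S(u)\cup T(u)$. This is at most $C_u$ by i), ii) and iv). In rows 3 to 5, a move of weight at least $\lambda$ (respectively $b$, $m_0$ and $b$) leaves $u$ before $a$ arrives, and $w_a\ge\lambda$ too. So $u$ always holds a subset of $N\cup\{m_0\}$ that misses a move of weight at least $\lambda$. Such a set fits by (4).

For a processor $v\neq u$, Lemma 1c) lets us keep only the underlined part of each program. Lemma 1b) then settles rows 1 to 4. It also settles any stage of row 5 at which $v$ holds at most two moves, since a move not held can be deleted. If $v$ holds all three moves, then $v=s_a=t_b=t_{m_0}$, and they fit by the choice of $b$. □

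### 3.2 Target cover inequalities

Now let $u=t_{m_0}$, $A\subseteq T(u)-m_0$ and $\emptyset\neq B\subseteq S(u)$. Put $N=A\cup B$ and assume (2) again, where $\lambda$ is now the number $\lambda_{A\cup\{m_0\},B}$ of [3]. With these data, (3) is called a *target cover inequality*. The next statement is Proposition 14 of [3].

**Proposition 2** *Assume (1) and that $P^M_{\rm PMP}$ is full-dimensional. The target cover inequality is valid. It is facet-defining if and only if conditions i), ii) and iv) of Proposition 1 hold together with*

*iii′) for each $b\in B$ with $A\cup\{m_0\}\subseteq S(t_b)$ (so that $t_b=s_{m_0}$), either $w_{m_0}\ge\lambda$, or $w_{m_0}+w_a+w_b\le C_{s_{m_0}}$ for some $a\in A$ (equivalently, for a lightest one).*

*Proof.* Form a new instance by exchanging the source and target of every move and replacing each $K_v$ by $C_v-w(T(v))\geq 0$. This preserves the numbers $C_v$ and condition (1).

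A program run backwards in the new instance makes each processor hold the same sets as before, in reverse order. Hence the linear bijection exchanging $\delta_{mm'}$ and $\delta_{m'm}$ for all $m,m'$ maps $P^M_{\rm PMP}$ onto the polytope of the new instance. It turns the target cover inequality into the source cover inequality with $A$ and $B$ exchanged and the same $m_0$, $u$ and $\lambda$. Validity follows, and Proposition 1 gives the stated conditions. □

**Remark.** Feasibility of the final state cannot be dropped from Proposition 1. Take five moves of unit weight: $a$ from $v'$ to $u$, and $m_0,b_1,b_2,b_3$ from $u$ to $v$. Let $K_u=K_{v'}=0$ and $K_v=2$, so that $w(T(v))>C_v$. The $n^2+1$ programs with at most two moves are admissible and affinely independent, so the polytope is full-dimensional.

For $A=\{a\}$ and $B=\{b_1,b_2,b_3\}$ we have $\lambda=1$, and i)–iv) hold. However, a tight program containing $m_0$ would send at least three moves to $v$ and overload it. The face thus lies in the hyperplane $\delta_{m_0m_0}=1$ and is not a facet.

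## 4 Conclusion

We have recovered Kerivin and Sirdey's characterization of the source and target cover facets in full, without restriction or lifting. The only linear algebra is in Lemma 2, which uses just two properties of the admissible programs: they are closed under deletion, and they include all programs with at most two moves. The same criterion therefore applies to any valid inequality of the form (3) in an ordering problem with these two properties.

## References

[1] Balas, E.: Facets of the knapsack polytope. Mathematical Programming **8**, 146–164 (1975)

[2] Hammer, P.L., Johnson, E.L., Peled, U.N.: Facets of regular 0-1 polytopes. Mathematical Programming **8**, 179–206 (1975)

[3] Kerivin, H., Sirdey, R.: Polyhedral combinatorics of a resource-constrained ordering problem part II: on the process move program polytope. Tech. Rep. PE/BSC/INF/017913 V01/EN, Nortel GSM Access R&D, France (2006)

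[4] Laurent, M.: A generalization of antiwebs to independence systems and their canonical facets. Mathematical Programming **45**, 97–108 (1989)

[5] Sirdey, R., Carlier, J., Kerivin, H., Nace, D.: On a resource-constrained scheduling problem with application to distributed systems reconfiguration. European Journal of Operational Research **183**, 546–563 (2007)

[6] Sirdey, R., Kerivin, H.: A branch-and-cut algorithm for a resource-constrained scheduling problem. RAIRO Operations Research **41**, 235–251 (2007)

[7] Wolsey, L.A.: Faces for a linear inequality in 0-1 variables. Mathematical Programming **8**, 165–178 (1975)
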